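# The Computational Breakdown Point of Robust Low-Rank Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank semidefinite programs (SDPs) are protected against outliers by the $\ell_1$-loss, and concave losses are used when more protection is wanted. We ask how much of the extra protection an efficient algorithm can deliver. Consider $m$ Gaussian constraints on an $n\times n$ matrix of rank $r$, with a fraction of the right-hand sides rewritten by an adversary. The $\ell_1$-loss tolerates any fraction below $0.239\ldots$, and global minimizers of bounded concave losses tolerate any fraction below $1/2$. We show that, in the whole low-rank regime $nr\ll m\ll n^2$, the $\ell_1$ threshold is the computational threshold. For $n^k\ll m\ll n^{k+1}$, the threshold is $\min(\rho_k,1/2)$, where $\rho_k$ is the value of a one-dimensional moment problem. Below it we give polynomial-time algorithms that withstand adaptive adversaries. Above it we prove lower bounds for low-degree tests, for statistical queries, and for matrix-vector methods with arbitrary loss. As a by-product, Gaussian linear regression with linearly many samples can be solved in polynomial time with any fraction of adversarial responses below $0.26$, beyond the limit of LP decoding.

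## 1 Introduction

Many learning tasks ask for a positive semidefinite (PSD) matrix $M$ of low rank that satisfies constraints $\operatorname{tr}(Q_\tau M)=t_\tau$, $\tau=1,\dots,m$. Some of the $t_\tau$ may be supplied by spammers or attackers. Yao, Yang, Hu and Kwok [1] therefore combine the factorization $M=XX^\top$ [2] with a robust loss $\phi$. Without its optional linear term, their problem is

$$\min_{X\in\mathbb R^{n\times r}}\ \sum_{\tau=1}^m\phi\big(|\operatorname{tr}(X^\top Q_\tau X)-t_\tau|\big)+\frac\lambda2\|X\|_F^2 .\tag{1}$$

They first take the $\ell_1$-loss, and then flatter, concave losses. They solve (1) by majorization-minimization (MM), with a guarantee of convergence to critical points. In their experiments the concave loss is the more robust one.

This leaves a basic question. Can a nonconvex loss, or any other device, let an *efficient* algorithm survive more outliers than the $\ell_1$-loss does?

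We study the question for Gaussian $Q_\tau$. The largest tolerable fraction of adversarial outliers is called the breakdown point. It equals $0.239\ldots$ for the $\ell_1$-loss [3], [4], [5], and $1/2$ with unlimited computation. We locate the efficient breakdown point between these values, as a function of $m$ (Table 1).

- For $nr\ll m\ll n^2$, the $\ell_1$-loss is optimal. Just above $0.239\ldots$, a simple sign-flipping attack defeats three broad classes of algorithms (Section 4.2).
- One of these classes contains MM-type methods with any loss and unlimited computation between iterations. For rank one and $m$ proportional to $n$, the number of matrix-vector queries needed jumps at $0.239\ldots$ from $O(\log n)$ to $\Omega(n)$.
- For $m\ge Cn^2$, the $\ell_1$-loss is no longer optimal. We give a polynomial-time algorithm that meets the lower bound between every two consecutive powers of $n$ (Section 5).

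The lower bounds are unconditional within their models. For arbitrary polynomial-time algorithms they are evidence of hardness, not a proof.

**Table 1.** Breakdown points. Here $\ll$ means smaller by a positive power of $n$.

| constraints | $\ell_1$-loss | bounded concave loss, global minimizer | efficient algorithms |
|---|---|---|---|
| $nr\ll m\ll n^2$ | $0.239$ | $1/2$ | $\rho_1=0.239\ldots$ |
| $n^2\ll m\ll n^3$ | $0.239$ | $1/2$ | $\rho_2\in[0.26,\,0.318]$ |
| $n^k\ll m\ll n^{k+1}$ | $0.239$ | $1/2$ | $\min(\rho_k,1/2)$ |
| $m\gg n^{10}$ | $0.239$ | $1/2$ | $1/2$ |

**Notations.** The symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$, are identified with $\mathbb R^d$, where $d=n(n+1)/2$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. The standard Gaussian law and its density are denoted $\gamma$, and $h_0,h_1,\dots$ are its orthonormal polynomials. $W_k$ is the Wasserstein distance of order $k$. We write $x_+=\max(x,0)$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. Constants $c,C>0$ may depend on the outlier fraction $\epsilon$ and on $k$, and $n$ is assumed to exceed such a constant. Proofs are in the Appendix.

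## 2 Related Works

### 2.1 Majorization-Minimization for Robust SDP

At the iterate $X$, the algorithm of [1] linearizes each residual, reweights it by $\phi'$, and adds a quadratic term $\operatorname{tr}(\tilde X^\top B\tilde X)$ in the increment $\tilde X$. Apart from $B$, this surrogate uses only the $t_\tau$ and the products $Q_\tau X$. The same is true of prox-linear and factorized subgradient methods [7]. This suggests the following model.

**Definition 1.** A *product query* submits $v\in\mathbb R^n$ and receives $(Q_1v,\dots,Q_mv)$. An algorithm in this model knows $t_1,\dots,t_m$, chooses its queries adaptively, and has unlimited computing power.

### 2.2 Decoding with Robust Losses

Dwork, McSherry and Talwar [3] found the threshold $0.239\ldots$ for $\ell_1$ regression. It extends to sparse vectors [4] and low-rank matrices [5]. If the outlier positions are independent of the $Q_\tau$, the $\ell_1$-loss tolerates almost one half [7]. Against an adversary, global minimizers of the $\ell_p$-loss approach one half as $p\to0$ [6], [4], but these results give no efficient algorithm. List-decodable regression [8], [9] handles one half and more, using a large power of $d$ as the sample size. We know of no earlier efficient decoder that passes $0.239\ldots$ with $O(d)$ Gaussian samples.

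### 2.3 Moment Methods

Hiding a direction by matching Gaussian moments, conditionally on the label, is a known route to lower bounds. It is used for list-decodable regression with few inliers in [10], and it defines the generative exponent of Damian et al. [11]. Our low-degree and statistical-query calculations follow that approach. Our product-query bound adapts the truncated-likelihood idea of [12].

On the algorithmic side, directions are extracted from label-weighted Hermite tensors in [13], [14]. We also use the Rademacher analysis of tensor norms by Barak and Moitra [15], and the short-flat decompositions of Kelner et al. [16]. Trade-offs between sample size and a vanishing contamination rate, for mean and covariance estimation, appear in [17]. What is new here is that the upper and lower bounds agree in the breakdown constant and in the exponent of the sample size, with an adaptive adversary.

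## 3 Breakdown Point of the $\ell_1$-Loss

**Assumption 1.** $Q_1,\dots,Q_m$ are independent standard Gaussian vectors in $\mathbb R^d$.

We call $t\in\mathbb R^m$ an *$(\epsilon,\delta)$-corruption* of $M$ if $|t_\tau-\langle Q_\tau,M\rangle|\le\delta$ for all but at most $\epsilon m$ indices. A guarantee holds *uniformly* if, with probability at least $0.99$ over the $Q_\tau$, it holds for all admissible $M$ and all their corruptions at once. The adversary may thus inspect all the data.

### 3.1 Masking Attacks

**Definition 2.** A *$k$-masking attack* is a pair of real random variables $(z,y)$ with $z\sim\gamma$ and
$$\mathbb E[h_j(z)\mid y]=0,\qquad j=1,\dots,k.$$
Its cost is $\mathbb P(y\ne z)$. Let $\rho_k$ be the infimum of the costs.

Here $z$ is the true value of a constraint and $y$ is the reported one. The condition says that the report reveals nothing about the first $k$ moments of $z$. Clearly $\rho_1\le\rho_2\le\cdots$.

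**Proposition 1.** Let $z_0=\sqrt{2\ln2}$. Then
$$\rho_1=\mathbb P(|z|>z_0)=0.2390\ldots,\qquad 0.26\le\rho_2\le0.318,\qquad\rho_4\ge\tfrac13,\qquad\rho_{10}\ge\tfrac12 .$$

The optimal $1$-masking attack in the proof resembles the love/hate attack considered in [1]. It replaces each value with $|z|>z_0$ by a moderate value of the opposite sign. Its cost is exactly the threshold of [3].

### 3.2 Recovery Analysis

**Lemma 1.** With probability at least $0.99$, for every continuous piecewise linear $\psi$ with finitely many pieces and every $U$ with $\|U\|_F=1$,
$$\Big|\frac1m\sum_\tau\psi(\langle Q_\tau,U\rangle)-\mathbb E\psi(z)\Big|\le C_\psi\sqrt{n/m}\,\|U\|_* .$$

Consider the convex form of (1) with the $\ell_1$-loss:
$$\min_{Z\succeq0}\ \sum_\tau|\langle Q_\tau,Z\rangle-t_\tau|+\frac\lambda2\operatorname{tr}Z .\tag{2}$$
The next Proposition is essentially known [3], [4], [5]. We prove it for completeness.

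**Proposition 2.** (i) Let $\epsilon<\rho_1$ and $m\ge Cnr$. For a suitable $\lambda=cm/\sqrt r$, uniformly over PSD $M$ of rank at most $r$, every solution of (2) satisfies $\|Z-M\|_F\le C\delta$.

(ii) Let $\epsilon>\rho_1$. With probability tending to one as $m\to\infty$, some rank-one $M$ has an $(\epsilon,0)$-corruption for which it does not solve (2), whatever $\lambda$ is.

Below $\rho_1$, few product queries are needed.

**Proposition 3.** Let $\epsilon<\rho_1$, $\delta=0$, $m\ge Cnr$ and $J\ge1$. There is an algorithm making $O(rJ\log(nJ))$ product queries with the following guarantee. Uniformly over PSD $M$ of rank at most $r$ and trace one, it returns $Z$ with $\|Z-M\|_F\le e^{-cJ}$, with probability at least $0.99$ over its own randomness.

## 4 Breakdown Point using Nonconvex Loss

### 4.1 Global Minimizers

The Geman and Laplace losses listed in [1] have the form $\phi(\cdot/\theta)$, with $\phi$ as in the following Proposition.

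**Proposition 4.** Let $\phi$ be increasing, with $\phi(0)=0$ and $\sup\phi=1$. Let $\epsilon<1/2$, $\delta=\lambda=0$ and $m\ge Cnr$. Uniformly over PSD $M$ of rank at most $r$, every global minimizer of (1) with loss $\phi(\cdot/\theta)$ satisfies $\|XX^\top-M\|_F\le C_{\phi,\epsilon}\,\theta$.

Letting $\theta\to0$ recovers $M$. No method passes $1/2$, because two matrices can each explain half of the constraints. Bounded concave losses are therefore statistically optimal.

### 4.2 Computational Limits

Let $\epsilon>\rho_k$, and fix a $k$-masking attack $(z,y)$ of cost less than $\epsilon$. For a distribution $\nu$ on unit vectors of $\mathbb R^d$, define two laws for the data.

- Under $\mathbb P_\nu$, draw $M\sim\nu$. Then draw each $t_\tau$ independently from the law of $y$ given $z=\langle Q_\tau,M\rangle$.
- Under $\mathbb P_0$, the $t_\tau$ are independent copies of $y$, independent of the $Q_\tau$.

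Under $\mathbb P_\nu$, Hoeffding's inequality shows that $t$ is an $(\epsilon,0)$-corruption of $M$ with probability at least $1-e^{-cm}$.

A *degree-$D$ test* [18] is a polynomial of degree at most $D$ in the entries of $Q_1,\dots,Q_m$. Its coefficients may be arbitrary square-integrable functions of $t$.

**Lemma 2.** Let $M,M'$ be independent with law $\nu$. Every degree-$D$ test $f$ satisfies
$$(\mathbb E_\nu f-\mathbb E_0f)^2\le\operatorname{Var}_0(f)\sum_{j}\mathbb E\langle M,M'\rangle^{|j|},$$
where $j$ ranges over the nonzero vectors in $\{0,k+1,k+2,\dots\}^m$ with $|j|=\sum_\tau j_\tau\le D$.

A *statistical query* [19] of tolerance $\kappa$ submits a function $f(Q,t)\in[-1,1]$ of a single constraint. It receives the expectation of $f$, given $M$, to within $\kappa$. Tolerance $m^{-1/2}$ corresponds to $m$ constraints. We say that an algorithm *succeeds* if it returns a symmetric $Z$ with $\|Z-M\|_F\le1/4$.

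**Theorem 1.** Let $\epsilon>\rho_k$, and let $\nu$ be the law of $M=xx^\top$ with $x$ uniform on the unit sphere of $\mathbb R^n$.

(i) For $D\le n/2$, every degree-$D$ test satisfies
$$(\mathbb E_\nu f-\mathbb E_0f)^2\le\big(e^{2m(D/n)^{k+1}}-1\big)\operatorname{Var}_0(f).$$

(ii) Let $1\le s\le n/8$ be an integer and $\kappa\ge3\big(2s(k+1)/n\big)^{(k+1)/2}$. For some oracle of tolerance $\kappa$, an algorithm making $K$ statistical queries succeeds with probability at most $2Ke^{-s}+2e^{-n/8}$.

(iii) Let $m\ge n$ and $q=\frac1{64}(n/m)^{1/k}$. An algorithm making at most $nq/8-1$ product queries succeeds with probability at most $e^{-nq/32}$.

**Remark 1.** Part (i) concerns testing, which is no harder than accurate recovery when $\epsilon<1/2$ and $m\ge Cn$. Under $\mathbb P_\nu$, the top eigenvector $v$ of an accurate estimate gives a matrix $vv^\top$ that nearly fits most constraints. Under $\mathbb P_0$, a net argument shows that no unit vector does.

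**Remark 2.** For $k=1$, part (iii) requires about $n^2/(512m)$ queries, and an MM iteration costs $r$ queries. The bound covers every loss, every schedule for changing the loss, and spectral initialization by power iteration. The matrix $B$ must be computable from $t$ and the answers, as a fixed multiple of the identity is. The particular $B$ in [1] is built from the eigendecompositions of all the $Q_\tau$ and is outside this model.

## 5 Recovery beyond the $\ell_1$ Threshold

In this section $k\ge2$, $\epsilon<\min(\rho_k,1/2)$, and $M$ is an arbitrary element of $\mathbb R^d$.

**Assumption 2.** $m\ge Cd$ if $k=2$, and $m\ge d^{k/2}\log^2d$ if $k\ge3$.

### 5.1 Optimization Algorithm

Let $Z$ be the current estimate and $u=(M-Z)/\|M-Z\|_F$. The plan is to compute a short list of directions, one of which has constant correlation with $u$.

#### 5.1.1 Locating an Unmasked Moment

Let $\mu_u$ be the empirical law of $\langle Q_1,u\rangle,\dots,\langle Q_m,u\rangle$. In Lemmas 3 and 5, the constant in Assumption 2 and the lower bound on $n$ also depend on $\eta$.

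**Lemma 3.** For every $\eta>0$, with probability at least $0.995$, $W_k(\mu_u,\gamma)\le\eta$ for all unit vectors $u$.

Since $\epsilon<\rho_k$, the adversary cannot mask all of the first $k$ moments. Finitely many test functions suffice to detect this.

**Lemma 4.** For every $b\in(0,1)$, the following holds for all large integers $L$. Let $s\in[b,1/b]$, and let the random variables $z,y$ satisfy
$$W_k(\operatorname{law}(z),\gamma)\le1/L,\qquad\mathbb P(|y-sz|>1/L)\le\epsilon.$$
Then $|\mathbb E[\tanh^i(y)h_j(z)]|\ge1/L$ for some $0\le i\le L$ and $1\le j\le k$.

#### 5.1.2 Denoising the Moment Tensor

Let $H_j(Q)$ be the Hermite tensor of order $j$ on $\mathbb R^d$. It is symmetric, and for unit $u$ and every tensor $Y$,
$$\langle H_j(Q),u^{\otimes j}\rangle=h_j(\langle Q,u\rangle),\qquad\mathbb E\langle H_j(Q),Y\rangle^2\le\|Y\|_F^2 .$$
By Lemma 4, some weighted average of the $H_j(Q_\tau)$ correlates with $u^{\otimes j}$. However, the weights depend on the adversary, and the sampling noise is large in Frobenius norm. We separate the noise using the following norms $N_j$.

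- $N_1$ is the Euclidean norm.
- $N_{2\ell}(T)$ is the operator norm of $T$ unfolded as a $d^\ell\times d^\ell$ matrix.
- For $j=2\ell+1\ge3$, let $T_1,\dots,T_d\in\mathbb R^{d^\ell}\otimes\mathbb R^{d^\ell}$ be the slices of $T$, and set
$$N_j(T)^2=\max\Big\{\sum_iT_i^\top\Gamma T_i:\ \Gamma\succeq0,\ \Gamma^{\rm pt}\succeq0,\ \operatorname{tr}\Gamma=1\Big\}.$$
The partial transpose is the linear map with $(A\otimes B)^{\rm pt}=A\otimes B^\top$.

Each $N_j$ is computable in polynomial time, and for unit $u$,
$$|\langle T,u^{\otimes j}\rangle|\le N_j(T)\le\|T\|_F.\tag{3}$$
For odd $j\ge3$, the first inequality follows by taking $\Gamma=ww^\top\otimes ww^\top$ with $w=u^{\otimes\ell}$.

**Lemma 5.** For every $\eta>0$, the following holds with probability at least $0.995$. For all $1\le j\le k$ and all $g\in[-1,1]^m$, there is a tensor $T'$ with
$$\|T'\|_F\le1,\qquad N_j\Big(\frac1m\sum_\tau g_\tau H_j(Q_\tau)-T'\Big)\le\eta .$$

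#### 5.1.3 Complete Algorithm

Choose $b\le1/3$ with $\mathbb P(|z|\notin[3b,1/(3b)])<(1-2\epsilon)/4$. Choose $L$ from Lemma 4, large enough that $1/(Lb)<(1-2\epsilon)/4$. Choose $J$ with $(1-b^2/(9L^2))^{J/2}\le b^2$. Let $\operatorname{med}(Z)$ be the median of the absolute residuals $|t_\tau-\langle Q_\tau,Z\rangle|$, as in [20].

> **Algorithm 1: Children of $Z$** (none if $\operatorname{med}(Z)=0$).
>
> Set $y_\tau=(t_\tau-\langle Q_\tau,Z\rangle)/\operatorname{med}(Z)$. For each $0\le i\le L$ and $1\le j\le k$:
> 1. Form $T=\frac1m\sum_\tau\tanh^i(y_\tau)H_j(Q_\tau)$.
> 2. Minimize $N_j(T-T')$ over $\|T'\|_F\le1$, to within $1/(4L)$.
> 3. Unfold $T'$ as a $d\times d^{j-1}$ matrix, and take its leading left singular vectors, up to $8L^2$ of them.
> 4. For each such vector $v$, output $Z\pm\frac b{3L}\operatorname{med}(Z)\,v$.

> **Algorithm 2: Recovery by moment search.**
>
> Set $Z_0=0$. For $p=0,1,2,\dots$:
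> 1. Grow a tree of depth $J$ from $Z_p$ using Algorithm 1.
> 2. Let $Z_{p+1}$ be the node with the smallest value of $\operatorname{med}$.

The tree has constant size, and step 2 of Algorithm 1 is a convex program solved to constant accuracy. An iteration therefore takes $Cm^{O(1)}$ arithmetic operations, with an absolute exponent.

### 5.2 Convergence Analysis

**Theorem 2.** Let $k\ge2$ and $\epsilon<\min(\rho_k,1/2)$. Under Assumptions 1 and 2, uniformly over $M\in\mathbb R^d$ and its $(\epsilon,\delta)$-corruptions,
$$\|Z_p-M\|_F\le4^{-p}\|M\|_F+C\delta\qquad\text{for all }p\ge0.$$

If $M$ is PSD of rank at most $r$, passing to the nearest such matrix gives a factor $X$ and at most doubles the error. Proposition 2 and Theorems 1 and 2 now give Table 1.

**Corollary 1.** Fix $r$ and a non-integer $a>1$. Let $k=\lfloor a\rfloor$ and $m=\lceil n^a\rceil$.

(i) If $\epsilon<\min(\rho_k,1/2)$, then uniformly over PSD $M$ of rank at most $r$, $M$ is recovered from any $(\epsilon,0)$-corruption to relative error $4^{-p}$ in time polynomial in $n$ and $p$.

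(ii) If $\epsilon>\rho_k$, there is $c=c(a)>0$ such that, already for rank one, tests of degree $n^c$ have vanishing advantage. Success with constant probability requires $e^{n^c}$ statistical queries of tolerance $m^{-1/2}$, or $n^c$ product queries.

## 6 Example Applications

### 6.1 Decoding Gaussian Codes

Theorem 2 does not use the matrix structure, and so applies to linear regression in any dimension $d$. With $m=Cd$ samples, it corrects any fraction of wild responses below $\rho_2\ge0.26$, while the other responses carry bounded noise. This is the mixed-error setting of [3], where LP decoding stops at $0.239\ldots$. By Theorem 1(i) and (ii), $\rho_2$ is the limit of those two models for $m\ll d^{3/2}$. The optimal breakdown point $1/2$ is reached with $d^5\log^2d$ samples.

### 6.2 Sparse Regression

For $s$-sparse vectors in $\mathbb R^d$, $\ell_1$ regression tolerates any $\epsilon<\rho_1$ with $O(s\log(d/s))$ samples [4]. Let $s^2\le d$, and let $M$ be $s^{-1/2}$ times the indicator of a random $s$-subset. Then $s\langle M,M'\rangle$ is hypergeometric, with all factorial moments at most one. Its $j$th moment is thus at most the $j$th Bell number, so $\mathbb E\langle M,M'\rangle^j\le(j/s)^j$.

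The proof of Theorem 1(i) now applies with $s$ in place of $n$. Hence $0.239\ldots$ is also the low-degree threshold for sparse regression when $s\log d\ll m\ll s^2$.

## 7 Conclusion

For Gaussian constraints, bounded concave losses raise the statistical breakdown point of a low-rank SDP from $0.239\ldots$ to $1/2$. In the three models studied, none of this gain is efficiently available while $m\ll n^2$. It then becomes available in steps, at integer powers of $n$.

These are worst-case statements, and they do not conflict with the gains observed in [1] on randomly placed outliers. The constants in Algorithm 2 come from a compactness argument, and we make no claim of practical speed. The exact values of $\rho_2,\dots,\rho_9$, and the corresponding thresholds for entrywise observations, are not determined here.

## Appendix A: Proof

Throughout, $\chi_1,\chi_2,\dots$ are independent random signs.

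### A.1 Proposition 1

**The value of $\rho_1$.** Put $\rho=\mathbb P(|z|>z_0)$ and $\psi_0(z)=|z|-2(|z|-z_0)_+$. Since $\gamma(z_0)=\gamma(0)/2$, we have $\mathbb E[|z|;|z|>z_0]=\frac12\mathbb E|z|$. Therefore
$$\mathbb E\psi_0(z)=2z_0\rho,\qquad|z|\ge\psi_0(z),\qquad-|z|\ge\psi_0(z)-2z_0 .\tag{4}$$
For a $1$-masking attack, this gives
$$0=\mathbb E[z\operatorname{sign}y]\ge2z_0\big(\rho-\mathbb P(y\ne z)\big).$$
Hence $\rho_1\ge\rho$.

Conversely, let $y=z$ if $|z|\le z_0$. Otherwise let $y=-\operatorname{sign}(z)w$, where $w$ is independent with density $w\gamma(w)/\gamma(z_0)$ on $[0,z_0]$. Consider the measure $\mathbb E[z;\,y\in\cdot\,]$ at a report $y\in(0,z_0)$. Honest values contribute the density $y\gamma(y)$, and flipped values contribute $-\gamma(z_0)\cdot y\gamma(y)/\gamma(z_0)$. These cancel, and negative reports are symmetric. So $\rho_1=\rho$.

**Lower bounds.** Let $K_\ell(y)=\sum_{j\le\ell}h_j(y)^2$ and $p_y(z)=\sum_{j\le\ell}h_j(y)h_j(z)$. For a $2\ell$-masking attack, $\mathbb E[p_y(z)^2\mid y]=K_\ell(y)$. Thus $p_y(z)^2/K_\ell(y)$ has mean one, and it equals $K_\ell(z)$ when $y=z$. Hence
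$$\mathbb E[K_\ell(z);\,y=z]\le1.\tag{5}$$

- We have $K_1=1+z^2$. Also $\mathbb P(|z|\le1.125)<0.74$ and $\mathbb E[z^2;|z|\le1.125]>0.262$. If $\mathbb P(y=z)\ge0.74$, the left side of (5) would exceed $1.002$. So $\rho_2\ge0.26$.
- We have $K_2=(3+z^4)/2\ge3/2$. So $\rho_4\ge1/3$.
- With $x=z^2$,
$$K_5=\tfrac{15}8+x+\tfrac x{120}\Big[\big(x^2-\tfrac{15}2x+10\big)^2+\tfrac{55}4x^2+5\Big]\ge\tfrac{15}8+z^2.$$
An event of probability at least $1/2$ carries at least $\mathbb E[z^2;|z|\le0.674]>0.07$ of $\mathbb Ez^2$. Since $15/16+0.07>1$, we get $\rho_{10}\ge1/2$.

**Upper bound on $\rho_2$.** We keep $y=z$ for $|z|\le1$, at cost $\mathbb P(|z|>1)<0.318$. It remains to distribute the mass of $\{|z|>1\}$ among the reports $y\in[-1,1]$.

To a report with $1/2\le|y|\le1$, attach the mass $y^2\gamma(y)\,dy$ located at $z=-1/y$. This cancels the honest contributions to both $z$ and $z^2-1$. It uses the density $z^{-4}\gamma(1/z)$ on $1\le|z|\le2$. That is at most $\gamma(z)$, because $\sinh s\le2s$ for $s=2\ln|z|\in[0,\ln4]$.

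Let $\omega$ be the even density that is left on $\{|z|>1\}$. Then
$$A:=\int(z^2-1)\omega=\int_{|y|<1/2}(1-y^2)\gamma=\gamma(\tfrac12)=0.352\ldots,$$
$$B:=\int|z|\,\omega=4\gamma(1)-2\gamma(\tfrac12)=0.263\ldots$$
To the reports $|y|<1/2$, attach the joint density
$$\gamma(y)\,\omega(z)\Big[\frac{1-y^2}A-\frac{y\operatorname{sign}z}B\Big].$$
It is nonnegative since $3/(4A)>1/(2B)$, and its integral over $y$ is $\omega(z)$. Its integrals against $z$ and $z^2-1$ are $-y\gamma(y)$ and $(1-y^2)\gamma(y)$. These cancel the honest contributions. ∎

### A.2 Lemma 1

Consider the largest deviation of $\frac1m\sum_\tau(\langle Q_\tau,E\rangle-s)_+$ from its mean, over $\|E\|_*+|s|\le1$. By symmetrization and contraction [21, Lemma 6.3, Theorem 4.12], its expectation is at most
$$\frac4m\,\mathbb E\max\Big(\Big\|\sum_\tau\chi_\tau Q_\tau\Big\|,\Big|\sum_\tau\chi_\tau\Big|\Big)\le C\sqrt{n/m}.$$
By Markov's inequality and homogeneity, with probability at least $0.99$ the deviation is at most $C\sqrt{n/m}\,(\|E\|_*+|s|)$ for all $E$ and $s$. Finally, $\psi$ is a constant plus a linear combination of functions $(\pm z-s)_+$, and $\|U\|_*\ge1$. ∎

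### A.3 Proposition 2

**Part (i).** Let $\beta=2z_0(\rho_1-\epsilon)$ and $\eta=\beta/(36\sqrt r)$. Apply Lemma 1 to $\psi_0$ and $|\cdot|$, and use (4). For $m\ge Cnr$, all $E$ and all sets $S$ with $|S|\le\epsilon m$,
$$\frac1m\Big(\sum_{\tau\notin S}|\langle Q_\tau,E\rangle|-\sum_{\tau\in S}|\langle Q_\tau,E\rangle|\Big)\ge\beta\|E\|_F-\eta\|E\|_*,\tag{6}$$
$$\frac1m\sum_\tau|\langle Q_\tau,E\rangle|\le\|E\|_F+\eta\|E\|_* .\tag{7}$$
For $Z\succeq0$, the matrix $E=Z-M$ has at most $r$ negative eigenvalues. Hence
$$\|E\|_*\le\operatorname{tr}E+2\sqrt r\,\|E\|_F.\tag{8}$$
Take $\lambda=2\eta m$, and let $S$ be the set of outliers. The objective at $Z$ exceeds that at $M$ by at least
$$m\big(\beta\|E\|_F-\eta\|E\|_*+\eta\operatorname{tr}E-2\delta\big)\ge m\big(\tfrac\beta2\|E\|_F-2\delta\big).$$
So every solution has $\|E\|_F\le4\delta/\beta$.

**Part (ii).** Fix distinct rank-one PSD matrices $M,M'$ of trace one, and let $z_\tau=\langle Q_\tau,M'-M\rangle/\|M'-M\|_F$. Pick $z_1\in(0,z_0)$ with $\mathbb P(|z|>z_1)<\epsilon$. Report $\langle Q_\tau,M'\rangle$ whenever $|z_\tau|>z_1$. Since $\mathbb E[|z|;|z|>z_1]>\mathbb E[|z|;|z|\le z_1]$, the law of large numbers shows that $M'$ has the smaller objective. ∎

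### A.4 Proposition 3

Keep $\beta$ and $\eta$ as above. Let $\mathcal K=\{Z\succeq0:\operatorname{tr}Z\le1\}$. Suppose $Z\in\mathcal K$ and $\sigma=\|M-Z\|_F\le\bar\sigma$. Initially $Z=0$ and $\bar\sigma=1$. Put
$$G=\frac1m\sum_\tau\operatorname{sign}(t_\tau-\langle Q_\tau,Z\rangle)\,Q_\tau,\qquad R=\lceil\eta^{-2}\rceil.$$
Apply (7) to the signed projector onto the $R$ eigenvectors of $G$ with the largest absolute eigenvalues. This shows that the $R$th singular value of $G$ is at most $R^{-1/2}+\eta\le2\eta$.

Randomized subspace iteration [22, Theorems 9.2 and 10.6] finds a projector $P$ of rank at most $2R$ with $\|(I-P)G\|\le4\eta$. It uses $O(R\log(nJ))$ products with $G$ and fails with probability at most $0.01/J$. (If $2R>n$, take $P=I$.) Each product costs one query.

Let $G'=PGP$. Then $\|G-G'\|\le8\eta$. Since $\|G'\|_F^2=\langle G,G'\rangle$, (7) gives $\|G'\|_F\le1+\eta\sqrt{2R}\le3$. By (6) and (8),
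$$\langle G',M-Z\rangle\ge\beta\sigma-9\eta\cdot2\sqrt r\,\sigma=\beta\sigma/2.$$
Let $Z^+$ be the projection of $Z+sG'$ onto $\mathcal K$, with $s=\beta\bar\sigma/18$. Then
$$\|M-Z^+\|_F^2\le\sigma^2-s\beta\sigma+9s^2\le(1-\beta^2/36)\,\bar\sigma^2,$$
where the last step uses convexity in $\sigma\in[0,\bar\sigma]$. The range of $Z^+$ lies in the span of the queries, so its residuals are known. Repeating this $J$ times proves the claim. ∎

### A.5 Proposition 4

Let $\sigma=\|XX^\top-M\|_F>0$ and $U=(XX^\top-M)/\sigma$, so that $\|U\|_*\le\sqrt{2r}$. Apply Lemma 1 to $\psi(z)=(2-|z|/b)_+$ with a small $b=b(\epsilon)$. It shows that $|\langle Q_\tau,U\rangle|\le b$ for at most $(1/2-\epsilon)m$ indices.

So at least $m/2$ honest constraints have an absolute residual of at least $b\sigma$. The objective at a factor of $M$ is at most $\epsilon m$. Hence $\phi(b\sigma/\theta)\le2\epsilon<1$, which bounds $\sigma/\theta$. ∎

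### A.6 Lemma 2

Let $\zeta_j(y)=\mathbb E[h_j(z)\mid y]$. Then $\zeta_0=1$, $\zeta_1=\dots=\zeta_k=0$, and $\mathbb E\zeta_j^2\le1$.

Let $h_\alpha$ be the orthonormal Hermite basis on $\mathbb R^d$. For unit $M$, write $h_j(\langle Q,M\rangle)=\sum_{|\alpha|=j}c_\alpha(M)h_\alpha(Q)$. We use the standard identities
$$\sum_{|\alpha|=j}c_\alpha(M)c_\alpha(M')=\langle M,M'\rangle^j,\qquad\mathbb E[h_\alpha(Q)\mid\langle Q,M\rangle=z]=c_\alpha(M)h_{|\alpha|}(z).$$

Expand $f=\sum_{\boldsymbol\alpha}f_{\boldsymbol\alpha}(t)\prod_\tau h_{\alpha_\tau}(Q_\tau)$. The law of $t$ given $M$ is the same as under $\mathbb P_0$. Hence
$$\mathbb E_\nu f-\mathbb E_0f=\sum_{\boldsymbol\alpha\ne0}\mathbb E\Big[f_{\boldsymbol\alpha}(t)\prod_\tau\zeta_{|\alpha_\tau|}(t_\tau)\Big]\ \mathbb E_M\prod_\tau c_{\alpha_\tau}(M).$$
The first factor vanishes if some $|\alpha_\tau|\in\{1,\dots,k\}$. Otherwise its square is at most $\mathbb Ef_{\boldsymbol\alpha}^2$, and these quantities sum to at most $\operatorname{Var}_0(f)$. The squares of the second factor, summed over all $\boldsymbol\alpha$ with $|\alpha_\tau|=j_\tau$, give $\mathbb E\langle M,M'\rangle^{|j|}$. The Cauchy–Schwarz inequality completes the proof. ∎

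### A.7 Theorem 1

We first record four facts.

(a) The overlap $w=\langle M,M'\rangle=\langle x,x'\rangle^2$ has the law $\mathrm{Beta}(\frac12,\frac{n-1}2)$. So $\mathbb Ew^N\le(2N-1)!!/n^N\le(N/n)^N$. For $N\le n/2-1$, also $\mathbb E(1-w)^{-N}=\prod_{i=1}^N\frac{n-2i}{n-1-2i}\le2^N$.

(b) Let $P$ be a fixed projector of rank $K$. Write $x=g/\|g\|$ with $g$ Gaussian, so that $n\|Px\|^2=\mathbb E[\|Pg\|^2\mid x]$. Jensen's inequality gives $\mathbb Ee^{n\|Px\|^2/4}\le2^{K/2}$. Hence $\mathbb P(\|Px\|^2\ge q)\le2^{K/2}e^{-nq/4}$.

(c) If $\|Z-M\|_F\le1/4$, the top eigenvector $v$ of $Z$ satisfies $\langle v,x\rangle^2\ge v^\top Zv-\frac14\ge x^\top Zx-\frac14\ge\frac12$.

(d) Lemma 2 extends, with $D=\infty$, to all bounded measurable $f$. Indeed, the $Q_\tau$ are standard Gaussian under both laws, so polynomials in them with bounded coefficients depending on $t$ are dense in $L^2(\mathbb P_0+\mathbb P_\nu)$.

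**Part (i).** By (a), the sum in Lemma 2 is at most
$$\Big(1+\sum_{j>k}(D/n)^j\Big)^m-1\le e^{2m(D/n)^{k+1}}-1 .$$

**Part (ii).** Fix a query $f$, and let $\mathcal A$ be the set of $x$ for which its expectation exceeds $\mathbb E_0f$ by more than $\kappa$. Suppose $\mathcal A$ has measure at least $e^{-s}$. Apply (d) with one constraint and with $x$ conditioned on $\mathcal A$. By Hölder's inequality and (a),
$$\kappa^2\le\mathbb E\Big[\frac{w^{k+1}}{1-w}\,\Big|\,x,x'\in\mathcal A\Big]\le e\,\|w^{k+1}\|_{L^{2s}}\,\|(1-w)^{-1}\|_{L^{2s}}\le2e\Big(\frac{2s(k+1)}n\Big)^{k+1}.$$
This contradicts the choice of $\kappa$. The same argument applies to $-f$. So $\mathbb E_0f$ is a valid answer except on a set of measure at most $2e^{-s}$.

Let the oracle answer $\mathbb E_0f$ whenever that is valid. Outside an event of probability $2Ke^{-s}$, the run coincides with one that is independent of $x$. By (b) and (c), that run succeeds with probability at most $2e^{-n/8}$.

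**Part (iii).** Fix the random seed of the algorithm, and append the top eigenvector of its output as a last query. We may assume there are $K\le nq/8$ orthonormal queries. Let $P_i$ project onto the span of the first $i$ of them. By (c), it suffices to bound the probability of
$$\mathcal E=\{\|P_Kx\|^2>q\}.$$
Under $\mathbb P_0$ we also draw $x$, independently of the data.

The first $i$ answers reveal exactly $\Pi_iQ_\tau$, where $\Pi_i$ is the orthogonal projection
$$\Pi_iY=Y-(I-P_i)Y(I-P_i).$$
Put $s_i=\|\Pi_iM\|_F^2=1-(1-\|P_ix\|^2)^2\le2\|P_ix\|^2$.

Condition on $x$, on $t$ and on $z_\tau=\langle Q_\tau,M\rangle$. Under both laws, the $Q_\tau$ are then independent standard Gaussians conditioned on $\langle Q_\tau,M\rangle=z_\tau$. Given the past, the new information $(\Pi_i-\Pi_{i-1})Q_\tau$ has two independent parts.

- Its component orthogonal to $(\Pi_i-\Pi_{i-1})M$ is a fresh standard Gaussian.
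- Its inner product with $M$ is distributed as the increment over $[s_{i-1},s_i]$ of a Brownian bridge. This bridge is at $\langle\Pi_{i-1}Q_\tau,M\rangle$ at time $s_{i-1}$, and at $z_\tau$ at time $1$.

The time $s_i$ is determined before the $i$th answer. So the whole run can be simulated from $x$, $t$, fresh Gaussians, and independent Brownian bridges $B_\tau$ from $0$ to $z_\tau$.

To decide whether $\mathcal E$ occurs, we only need the answers given while $\|P_ix\|^2\le q$. These use the bridges only on $[0,2q]$. Given $B_\tau(2q)$, that part of the bridge does not depend on $z_\tau$. Put
$$\xi_\tau=B_\tau(2q)/\sqrt{2q}=\sqrt{2q}\,z_\tau+\sqrt{1-2q}\,g_\tau,$$
where the $g_\tau$ are independent standard Gaussians. Then $\mathbb P(\mathcal E)=\mathbb E\,F(x,t,\xi)$ for one function $F$ with values in $[0,1]$, the same under both laws.

Under both laws, $\xi$ is standard Gaussian and $(t,\xi)$ is independent of $x$. Under $\mathbb P_0$, $\xi$ is independent of $t$. Under $\mathbb P_\nu$, we have $\mathbb E[h_j(\xi_\tau)\mid t_\tau]=(2q)^{j/2}\zeta_j(t_\tau)$. Expanding $F$ in Hermite polynomials of $\xi$, as in Lemma 2 and (d), gives
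$$\mathbb P_\nu(\mathcal E)^2\le\mathbb E_0[F^2]\Big(1+\sum_{j>k}(2q)^j\Big)^m\le\mathbb P_0(\mathcal E)\,e^{2m(2q)^{k+1}}.$$
By the choice of $q$, $2m(2q)^{k+1}=4nq\cdot32^{-k}\le nq/8$. Under $\mathbb P_0$ the projector $P_K$ is independent of $x$, so (b) gives $\mathbb P_0(\mathcal E)\le e^{nq/16-nq/4}$. Thus $\mathbb P_\nu(\mathcal E)\le e^{-nq/32}$. ∎

### A.8 Lemma 3

For $v\in\mathbb R^m$, let $F(v)$ be the $W_k$-distance from the empirical law of $v$ to $\gamma$. Then
$$|F(v)-F(v')|\le m^{-1/k}\|v-v'\|_k\le m^{-1/k}\|v-v'\|_2 .$$
For standard Gaussian $v$, we have $\mathbb EF(v)\to0$ as $m\to\infty$. By Gaussian concentration, for fixed $u$ and large $m$,
$$\mathbb P\big(W_k(\mu_u,\gamma)>\eta/2\big)\le\exp(-\eta^2m^{2/k}/32).$$

Let $\Lambda=\|z\|_{L^k}+\eta$ and $\theta=\eta/(4\Lambda)$. Take a $\theta$-net of the sphere with at most $(3/\theta)^d$ points. Since $m^{2/k}\ge Cd$, with probability at least $0.995$ we have $W_k(\mu_u,\gamma)\le\eta/2$ on the whole net.

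The seminorm $u\mapsto(\frac1m\sum_\tau|\langle Q_\tau,u\rangle|^k)^{1/k}$ is then at most $\Lambda$ on the net, and so at most $2\Lambda$ on the sphere. Moving to the nearest net point changes $W_k$ by at most $2\Lambda\theta=\eta/2$. ∎

### A.9 Lemma 4

Suppose there are counterexamples $(z_L,y_L,s_L)$ for arbitrarily large $L$. Along a subsequence, $s_L\to s\in[b,1/b]$, and $(z_L,\tanh y_L)$ converges in law to a pair $(z,w)$ with $z\sim\gamma$ and $|w|\le1$.

Convergence in $W_k$ makes $|z_L|^k$ uniformly integrable. So $\mathbb E[w^ih_j(z)]=0$ for all $i\ge0$ and $1\le j\le k$. By the Weierstrass theorem, $\mathbb E[h_j(z)\mid w]=0$.

Since $\tanh$ is $1$-Lipschitz, the portmanteau theorem gives $\mathbb P(|w-\tanh(sz)|>\theta)\le\epsilon$ for every $\theta>0$. Hence $\mathbb P(w\ne\tanh(sz))\le\epsilon$.

Set $y=\operatorname{artanh}(w)/s$ if $|w|<1$, and $y=0$ otherwise. Then $(z,y)$ is a $k$-masking attack of cost at most $\epsilon<\rho_k$, a contradiction. ∎

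### A.10 Lemma 5

**Step 1: Removing the weights.** Let $N_j^*$ be the dual norm of $N_j$, and put
$$\Delta_j=\sup_{N_j^*(Y)\le1}\Big(\frac1m\sum_\tau|\langle H_j(Q_\tau),Y\rangle|-\mathbb E|\langle H_j(Q),Y\rangle|\Big)\ge0.$$
Suppose $\Delta_j\le\eta$. Then every $T=\frac1m\sum_\tau g_\tau H_j(Q_\tau)$ with $g\in[-1,1]^m$ satisfies
$$\langle T,Y\rangle\le\|Y\|_F+\eta N_j^*(Y)\quad\text{for all }Y.$$
The right side is the support function of the compact convex set $\{\|\cdot\|_F\le1\}+\{N_j\le\eta\}$. So $T$ lies in this set, as required.

By symmetrization and contraction,
$$\mathbb E\Delta_j\le\frac4m\,\mathbb EN_j\Big(\sum_\tau\chi_\tau H_j(Q_\tau)\Big).\tag{9}$$
By Markov's inequality, it suffices to make (9) smaller than any given constant. Its right side is nonincreasing in $m$, so we take the smallest $m$ allowed by Assumption 2.

**Step 2: Passing to product tensors.** Let $a^{(1)},\dots,a^{(j)}$ be independent standard Gaussians in $\mathbb R^d$, and let $Q=j^{-1/2}\sum_ia^{(i)}$. Then
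$$\mathbb E[a^{(1)}\otimes\dots\otimes a^{(j)}\mid Q]=\sqrt{j!}\,j^{-j/2}H_j(Q).$$
Indeed, both sides are symmetric, and they agree against each $u^{\otimes j}$ by the conditioning identity in A.6. By Jensen's inequality, (9) is at most $\frac Cm\mathbb EN_j(S)$, where
$$S=\sum_\tau a_\tau^{(1)}\otimes\dots\otimes a_\tau^{(j)}.$$
For $j=1$, $\mathbb EN_1(S)\le\sqrt{md}$. For $j=2$, conditioning on the first factors gives $\mathbb EN_2(S)\le2\sqrt d(\sqrt m+\sqrt d)$. This settles $j\le2$.

**Step 3: Even orders.** Let $j\ge3$, $\ell=\lfloor j/2\rfloor$ and $p=d^\ell$. We use three bounds from [23], for independent matrices of dimension $d^{O(1)}$.

- For centered $Y_\tau$, $\ \mathbb E\|\sum Y_\tau\|^2\le C(v\log d+\log^2d\cdot\mathbb E\max\|Y_\tau\|^2)$. Here $v$ is the larger of $\|\sum\mathbb EY_\tau Y_\tau^\top\|$ and $\|\sum\mathbb EY_\tau^\top Y_\tau\|$.
- For PSD $Y_\tau$, $\ \mathbb E\|\sum Y_\tau\|\le2\|\sum\mathbb EY_\tau\|+C\log d\cdot\mathbb E\max\|Y_\tau\|$.
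- For fixed $A_i$, $\ \mathbb E\|\sum\chi_iA_i\|^2\le C\log d\,\sum\|A_i\|^2$.

Let $x_\tau,y_\tau\in\mathbb R^p$ be independent tensor products of $\ell$ Gaussian vectors. They have identity covariance, and $\mathbb E\max_\tau\|x_\tau\|^2\|y_\tau\|^2\le Cp^2$. Let the scalars $c_\tau$ be all ones, or independent standard Gaussians. Since $m\ge p\log^2d$, the first bound gives, for every $I\subseteq\{1,\dots,m\}$,
$$\mathbb E\Big\|\sum_{\tau\in I}c_\tau x_\tau y_\tau^\top\Big\|^2\le C(mp\log d+p^2\log^3d)\le Cmp\log d.\tag{10}$$
For even $j$, this bounds $\mathbb EN_j(S)^2$.

**Step 4: Odd orders.** Now $S=\sum_\tau c_\tau\otimes x_\tau\otimes y_\tau$ with Gaussian $c_\tau\in\mathbb R^d$. Its slices satisfy
$$\sum_iS_iS_i^\top=\sum_{\tau,\tau'}\langle c_\tau,c_{\tau'}\rangle\,x_\tau x_{\tau'}^\top\otimes y_\tau y_{\tau'}^\top=V+W,$$
where $V$ collects the terms with $\tau=\tau'$. Since $\langle\Gamma,W\rangle=\langle\Gamma^{\rm pt},W^{\rm pt}\rangle$, we have $N_j(S)^2\le\|V\|+\|W^{\rm pt}\|$. The second bound of Step 3 gives
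$$\mathbb E\|V\|\le C(dm+dp^2\log d).$$

Swapping the two tensor factors of the column index preserves the operator norm. It turns $W^{\rm pt}$ into
$$\sum_{\tau\ne\tau'}\langle c_\tau,c_{\tau'}\rangle\,x_\tau y_\tau^\top\otimes y_{\tau'}x_{\tau'}^\top=4\,\mathbb E_I\sum_{i=1}^dA_i^I\otimes(A_i^{I^c})^\top.$$
Here $I$ is a uniformly random subset of $\{1,\dots,m\}$, and $A_i^I=\sum_{\tau\in I}c_{\tau i}x_\tau y_\tau^\top$.

Fix $I$. Multiplying $(c_{\tau i})_{\tau\in I}$ by $\chi_i$ does not change the joint law, so we may insert random signs in the sum over $i$. The matrices $A_i^I$ and $A_i^{I^c}$ are independent. The third bound of Step 3 and (10) therefore give
$$\mathbb E\|W^{\rm pt}\|\le C\sqrt{d\log d}\cdot mp\log d.$$

For both parities, we conclude that $\mathbb EN_j(S)^2\le Cm\,d^{j/2}\log^{3/2}d$. Thus (9) is at most $C(\log d)^{-1/4}$, which tends to zero. ∎

### A.11 Theorem 2

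Work on the events of Lemmas 3 and 5, with $\eta=1/(4L)$. For any $Z\ne M$, put
$$\sigma=\|M-Z\|_F,\qquad u=(M-Z)/\sigma,\qquad z_\tau=\langle Q_\tau,u\rangle.$$

**The median estimates the error.** Couple $\mu_u$ optimally with $\gamma$. The two variables differ by more than $b$ with probability at most $1/(Lb)$. By the choice of $b$ and $L$, fewer than $(1/2-\epsilon)m$ of the $|z_\tau|$ lie outside $[2b,1/(2b)]$. So more than half of the constraints are honest and have $|z_\tau|$ in this interval. Hence
$$2b\sigma-\delta\le\operatorname{med}(Z)\le\frac\sigma{2b}+\delta.\tag{11}$$
This also holds when $Z=M$.

**Some child makes progress.** Suppose $\sigma>L\delta/b$. By (11), $s=\sigma/\operatorname{med}(Z)$ lies in $[b,1/b]$. Each honest constraint has $|y_\tau-sz_\tau|\le\delta/(b\sigma)\le1/L$. So Lemma 4 applies to the empirical law of $(z_\tau,y_\tau)$, and one of the tensors in Algorithm 1 satisfies $|\langle T,u^{\otimes j}\rangle|\ge1/L$.

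By Lemma 5, the computed $T'$ has $N_j(T-T')\le1/(2L)$. By (3), $|\langle T',u^{\otimes j}\rangle|\ge1/(2L)$.

Let $\lambda_i$ and $v_i$ be the singular values and left singular vectors of the unfolding of $T'$. Then
$$\sum_i\lambda_i^2\le1,\qquad\sum_i\lambda_i^2\langle v_i,u\rangle^2\ge\frac1{4L^2}.$$
The indices $i>8L^2$ have $\lambda_i^2\le1/(8L^2)$, and so contribute at most $1/(8L^2)$ to the second sum. Hence one of the vectors $v$ in step 3 has $\langle v,u\rangle^2\ge1/(8L^2)$. In particular $|\langle v,u\rangle|\ge1/(3L)$.

The step length $h=\frac b{3L}\operatorname{med}(Z)$ lies in $[b^2\sigma/(3L),\,\sigma/(3L)]$. The child $Z'$ with the correct sign satisfies
$$\|M-Z'\|_F^2\le\sigma^2-\frac{2h\sigma}{3L}+h^2\le\Big(1-\frac{b^2}{9L^2}\Big)\sigma^2 .$$

**The selected node makes progress.** Let $\sigma_p=\|M-Z_p\|_F$. Following such children from the root, the tree contains a node with error $\sigma'\le\max(b^2\sigma_p,\,L\delta/b)$. Apply (11) to this node and to $Z_{p+1}$, whose median is no larger. This gives
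$$\sigma_{p+1}\le\frac{\sigma'}{4b^2}+\frac\delta b\le\frac{\sigma_p}4+C\delta .$$
Since $\sigma_0=\|M\|_F$, the Theorem follows by induction. ∎
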